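\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vsp}{V_{\mathrm{sp}}}

\title{Near-Optimality of Consistent Policies in Tsallis Entropy
Regularized MDPs by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{sparse consistency} equation for Markov decision
processes regularized by the quadratic Tsallis entropy. The main theorem of
\citet{sparsepcl} says that a policy solving this equation loses at most
$\alpha/(1-\gamma)$ in regularized value, where $\alpha$ is the
regularization weight and $\gamma$ the discount factor. In this paper, we
prove the theorem by completing one square and telescoping one sum. The
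proof starts from the definition of the return and uses no Bellman
operator, fixed-point theorem, sparsemax formula, or KKT conditions. It
gives the smaller bound $(1-\frac{1}{2|\A|})\,\gamma\alpha/(1-\gamma)$,
where $\A$ is the action set, and a three-state example shows that this is
tight to within $9\alpha/(4|\A|)$. We also give direct proofs that
optimality implies consistency, and that one-step and multi-step
consistency are equivalent.
\end{abstract}

\section{Introduction}

Reinforcement learning methods often add an entropy bonus to the reward.
With the Shannon entropy, the optimal policy and value function are
characterized by a \emph{consistency} equation that holds for every action,
and path consistency learning (PCL) fits this equation to on-policy and
off-policy data \citep{pcl}. With the quadratic Tsallis entropy, the
optimal policy can give zero probability to poor actions \citep{lee}.
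\citet{sparsepcl} found a consistency equation for this sparse setting.
Their main result, which justifies the sparse PCL algorithm, is that every
solution is $\alpha/(1-\gamma)$-optimal. The equation was later used to
estimate treatment regimes \citep{zhou}, and optimality conditions for
more general regularizers were studied by \citet{li} and
\citet{brekelmans}.

The only proof of this result that we know is the original one. It relies
on {\bf 1)} the variational formula for the sparsemax operator, {\bf 2)}
the sufficiency of the KKT conditions, {\bf 3)} the translation,
monotonicity, and contraction properties of the sparse Bellman operator,
quoted from \citet{lee}, {\bf 4)} the identification of the fixed point of
that operator with the optimal value, and {\bf 5)} two fixed-point
iterations, one for the optimal value and one for the value of the given
policy.

In this paper, we keep the original plan of comparing both values with the
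function $V$ in the consistency equation, but dispense with all five
ingredients. Because the equation holds for every action, it can be
averaged under an \emph{arbitrary} competing policy and summed along the
trajectories of that policy. The result is an exact formula for the return,
from which the bound can be read off. No maximization over actions is
needed, nor even the existence of an optimal policy. The whole argument is
Proposition~\ref{prop:id} and the proof of Theorem~\ref{thm:main} in
Appendix~\ref{app}.

The tools are known. The telescoping sum is the one behind potential-based
reward shaping \citep{ng} and the performance difference lemma
\citep{kakade}. The square is the Bregman divergence of the regularizer.
The closest earlier calculations are those of \citet[Lemma~1]{jeon}, who
construct a reward whose regularized return is minus a discounted sum of
Bregman divergences, and \citet{odonoghue}, who bounds the divergence from
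the optimal policy by the loss in value. Both take an exactly optimal policy
as the reference. Here the reference policy is only consistent, and its
multipliers are carried through the calculation. The extra factor $\gamma$
in our bound parallels the one in the classical bound for greedy policies
\citep{williams}. Our contribution is the short proof, together with the
improved constant and the example that nearly attains it.

\section{Markov Decision Processes}

The state space $\X$ is finite or countable, and the action set $\A$ has
$n<\infty$ elements. The reward is $r(x,a)\in[0,R_{\max}]$, the transition
kernel is $P$, and $\gamma\in[0,1)$. For bounded $f:\X\to\mathbb{R}$, put
$(P_af)(x)=\sum_{x'}P(x'|x,a)f(x')$.

A policy $\pi$ assigns to each state a probability vector
$\pi_x=\pi(\cdot|x)\in\mathbb{R}^{\A}$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product
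and norm, so that $1/n\le\|\pi_x\|^2\le1$. Let $\E^\pi_x$ denote
expectation over trajectories with $x_0=x$, $a_t\sim\pi_{x_t}$, and
$x_{t+1}\sim P(\cdot|x_t,a_t)$. The unregularized values are
\[
V^\pi(x)=\E^\pi_x\sum_{t\ge0}\gamma^t r(x_t,a_t),
\qquad V^*(x)=\sup_\pi V^\pi(x).
\]

\section{Tsallis Entropy Regularized MDPs}

Fix $\alpha>0$. The values in the \emph{sparse MDP} are
\begin{equation}\label{eq:value}
\Vsp^\pi(x)=\E^\pi_x\sum_{t\ge0}\gamma^t
\Big(r(x_t,a_t)+\frac{\alpha}{2}\big(1-\pi(a_t|x_t)\big)\Big)
\end{equation}
and $\Vsp^*(x)=\sup_\pi\Vsp^\pi(x)$. A policy is \emph{optimal} if it
attains this supremum at every state. The expected bonus at state $x$ is
$\frac{\alpha}{2}(1-\|\pi_x\|^2)$, and hence
\begin{equation}\label{eq:bonus}
0\le \Vsp^\pi(x)-V^\pi(x)\le
\Big(\frac12-\frac1{2n}\Big)\frac{\alpha}{1-\gamma}.
\end{equation}

\section{Consistency \& Near-Optimality in Sparse MDPs}\label{sec:main}

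We first state the results for the one-step equation and then pass to
several steps. The theorems are proved in Appendix~\ref{app}, and the
corollaries where they appear.

Following \citet{sparsepcl}, we call a policy $\mu$ \emph{consistent} if
there are a bounded function $V:\X\to\mathbb{R}$ and multipliers
$\lambda,\Lambda$ such that, for all $x$ and $a$,
\begin{equation}\label{eq:cons}
r(x,a)+\gamma(P_aV)(x)-V(x)
=\Lambda(x)-\frac{\alpha}{2}+\alpha\mu(a|x)-\lambda(a|x),
\end{equation}
\begin{equation}\label{eq:mult}
\lambda(a|x)\ge0,\qquad \lambda(a|x)\,\mu(a|x)=0,\qquad
-\frac{\alpha}{2}\le\Lambda(x)\le0.
\end{equation}
Boundedness of $V$ is automatic for finite $\X$, and the original argument
uses it too. By \eqref{eq:cons} and \eqref{eq:mult}, it makes $\lambda$
bounded. We write $\lambda_x=\lambda(\cdot|x)$.

The first result, \emph{optimality implies consistency}, is Theorem~1 of
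\citet{sparsepcl}. The value of $\Lambda$ given here also appears in their
proof.

\begin{theorem}\label{thm:nec}
An optimal policy $\mu$ of the sparse MDP is consistent, with $V=\Vsp^*$
and $\Lambda(x)=-\frac{\alpha}{2}\|\mu_x\|^2$.
\end{theorem}

The main result, \emph{consistency implies near-optimality}, is their
Theorem~2 with a smaller constant.

\begin{theorem}\label{thm:main}
If $\mu$ is consistent, then for every $x\in\X$,
\[
\Vsp^*(x)-\Vsp^\mu(x)\;\le\;
\Big(1-\frac1{2n}\Big)\frac{\gamma\alpha}{1-\gamma}
\;\le\;\frac{\alpha}{1-\gamma}.
\]
\end{theorem}

The next theorem shows that, for every $\gamma$ and $\alpha$, the best
bound independent of the number of actions is exactly
$\gamma\alpha/(1-\gamma)$.

\begin{theorem}\label{thm:tight}
For all $n\ge2$, $\gamma\in[0,1)$, and $\alpha>0$, there are a
deterministic MDP with three states and $n$ actions, a consistent policy
$\mu$, and a state $s$ such that
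\[
\Vsp^*(s)-\Vsp^\mu(s)\;\ge\;
\Big(1-\frac1{2n}\Big)\frac{\gamma\alpha}{1-\gamma}-\frac{9\alpha}{4n}.
\]
\end{theorem}

Theorem~\ref{thm:main} also yields the guarantee for the unregularized
return stated in Corollary~1 of \citet{sparsepcl}.

\begin{corollary}
If $\mu$ is consistent, then for every $x\in\X$,
\[
0\le V^*(x)-V^\mu(x)\le\Big(\frac32-\frac1n\Big)\frac{\alpha}{1-\gamma}.
\]
\end{corollary}

\begin{proof}
The lower bound is the definition of $V^*$. By \eqref{eq:bonus} we have
$V^*\le\Vsp^*$, so
$V^*-V^\mu\le(\Vsp^*-\Vsp^\mu)+(\Vsp^\mu-V^\mu)$. Apply
Theorem~\ref{thm:main} to the first difference and \eqref{eq:bonus} to the
second, and note that
$\gamma(1-\frac1{2n})+\frac12-\frac1{2n}\le\frac32-\frac1n$.
\end{proof}

The improved constant matters here: the same deduction from the bound
$\alpha/(1-\gamma)$ gives only the coefficient $\frac32-\frac1{2n}$.

We now fix $d\ge1$. The \emph{multi-step} equation used by sparse PCL
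requires, for every state $x_0$ and every fixed sequence of actions
$a_0,\dots,a_{d-1}$, that
\begin{multline}\label{eq:multi}
V(x_0)=\E\Big[\gamma^dV(x_d)+\sum_{t=0}^{d-1}\gamma^t
\Big(r(x_t,a_t)+\frac{\alpha}{2}\\
-\alpha\mu(a_t|x_t)+\lambda(a_t|x_t)-\Lambda(x_t)\Big)\Big],
\end{multline}
where the expectation is over the transitions. The following statement
contains Corollaries~2 and~3 of \citet{sparsepcl}.

\begin{corollary}
Let $V$ be bounded and let \eqref{eq:mult} hold. Then \eqref{eq:cons} and
\eqref{eq:multi} are equivalent. In particular, Theorems~\ref{thm:nec}
and~\ref{thm:main} hold for multi-step consistency.
\end{corollary}

\begin{proof}
Either equation forces $\lambda$ to be bounded, since $\lambda\ge0$ and all
other terms are bounded. Let $\delta_a(x)$ be the left side of
\eqref{eq:cons} minus its right side. By telescoping, \eqref{eq:multi} says
that $\E\sum_{t<d}\gamma^t\delta_{a_t}(x_t)=0$, so \eqref{eq:cons} implies
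it. Conversely, the constant sequence $a,\dots,a$ gives
$\sum_{t<d}(\gamma P_a)^t\delta_a=0$. Applying $I-\gamma P_a$ yields
$\delta_a=(\gamma P_a)^d\delta_a$. Thus
$\|\delta_a\|_\infty\le\gamma^d\|\delta_a\|_\infty$, and $\delta_a=0$.
\end{proof}

\section{Conclusions}

We derived the near-optimality of sparse consistent policies from an exact
formula for the regularized return. The formula also shows where the loss
comes from. A consistent policy is exactly optimal for the reward
$r(x,a)-\Lambda(x)-\frac{\alpha}{2}\|\mu_x\|^2$, and the constraints
\eqref{eq:mult} allow this state-dependent change of reward to vary by
almost $\alpha$. Natural next steps are {\bf 1)} to determine the exact
worst-case loss for each fixed number of actions, and {\bf 2)} to test
whether fixing $\Lambda(x)=-\frac{\alpha}{2}\|\mu_x\|^2$, which removes
the change of reward, helps sparse PCL in practice.

\appendix
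\section{Proofs of Section~\ref{sec:main}}\label{app}

Each of the three theorems follows from the identity below, independently
of the other two.

\begin{proposition}\label{prop:id}
Let a policy $\mu$ and bounded functions $V,\lambda,\Lambda$ satisfy
\eqref{eq:cons}. Then for every policy $\pi$ and state $x$,
\begin{equation}\label{eq:id}
\Vsp^\pi(x)-V(x)=\E^\pi_x\sum_{t\ge0}\gamma^t g^\pi(x_t),
\end{equation}
where
\[
g^\pi(x)=\Lambda(x)+\frac{\alpha}{2}\|\mu_x\|^2
-\frac{\alpha}{2}\|\pi_x-\mu_x\|^2-\langle\pi_x,\lambda_x\rangle.
\]
\end{proposition}

\begin{proof}
Add $\frac{\alpha}{2}(1-\pi(a|x))$ to both sides of \eqref{eq:cons} and
average over $a\sim\pi_x$. The right side becomes
\[
\Lambda(x)+\alpha\langle\pi_x,\mu_x\rangle-\frac{\alpha}{2}\|\pi_x\|^2
-\langle\pi_x,\lambda_x\rangle,
\]
which is $g^\pi(x)$ after completing the square. Evaluate both sides at
$x_t$, multiply by $\gamma^t$, take $\E^\pi_x$, and sum over $t$. On the
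left, the rewards and bonuses add up to \eqref{eq:value}. The remaining
terms, $\E^\pi_x[\gamma^{t+1}V(x_{t+1})-\gamma^tV(x_t)]$, telescope to
$-V(x)$ because $V$ is bounded.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:nec}]
Let $V=\Vsp^\mu=\Vsp^*$, which is bounded. Equation~\eqref{eq:cons}
prescribes the differences $\Lambda(x)-\lambda(a|x)$. Take $\Lambda(x)$ to
be the largest of these prescribed values over $a$. Then \eqref{eq:cons}
holds with bounded multipliers and $\min_a\lambda(a|x)=0$ at every state.

For $\pi=\mu$, the right side of \eqref{eq:id} vanishes at every initial
state. Conditioning on $x_1$ therefore gives $g^\mu=0$, that is,
\[
\Lambda(x)+\frac{\alpha}{2}\|\mu_x\|^2
=\langle\mu_x,\lambda_x\rangle=:\sigma(x)\ge0.
\]
Suppose that $\sigma(x)>0$ for some $x$. Let $e$ be the point mass at an
action where $\lambda_x$ vanishes. Let $\pi$ agree with $\mu$ except that
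$\pi_x=(1-\varepsilon)\mu_x+\varepsilon e$. Then $g^\pi=0$ away from $x$,
while for small $\varepsilon>0$,
\[
g^\pi(x)=\varepsilon\sigma(x)
-\frac{\alpha}{2}\varepsilon^2\|e-\mu_x\|^2>0.
\]
Now \eqref{eq:id} gives $\Vsp^\pi(x)>\Vsp^*(x)$, which is impossible. Hence
$\sigma=0$. This gives both $\lambda(a|x)\mu(a|x)=0$ and
$\Lambda(x)=-\frac{\alpha}{2}\|\mu_x\|^2\in[-\frac{\alpha}{2},0]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By \eqref{eq:mult}, for every policy $\pi$ and state $y$,
\[
g^\pi(y)\;\le\;g^\mu(y)=\Lambda(y)+\frac{\alpha}{2}\|\mu_y\|^2
\in\Big[-\frac{\alpha}{2}+\frac{\alpha}{2n},\;\frac{\alpha}{2}\Big].
\]
Subtract \eqref{eq:id} for $\mu$ from \eqref{eq:id} for $\pi$. The term
$t=0$ is $g^\pi(x)-g^\mu(x)\le0$, and each later term is at most $\gamma^t$
times the length of this interval. Therefore
\[
\Vsp^\pi(x)-\Vsp^\mu(x)\le
\sum_{t\ge1}\gamma^t\Big(\alpha-\frac{\alpha}{2n}\Big)
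=\Big(1-\frac1{2n}\Big)\frac{\gamma\alpha}{1-\gamma}.
\]
Take the supremum over $\pi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:tight}]
Split $\A$ into sets $B$ and $C$ of sizes $\lfloor n/2\rfloor$ and
$\lceil n/2\rceil$. The states are $s$, $u$, and $w$, with $u$ and $w$
absorbing. From $s$, the actions in $B$ lead to $u$ and those in $C$ lead
to $w$. Let $\mu_s$ be uniform on $C$, let $\mu_u$ be a point mass, and let
$\mu_w$ be uniform on $\A$. Set
\[
V\equiv\frac{\alpha}{1-\gamma},\qquad \lambda\equiv0,\qquad
\Lambda(s)=\Lambda(u)=0,\qquad \Lambda(w)=-\frac{\alpha}{2},
\]
and $r(x,a)=\frac{\alpha}{2}+\Lambda(x)+\alpha\mu(a|x)
\in[0,\frac{3\alpha}{2}]$. Then \eqref{eq:cons} and \eqref{eq:mult} hold.

Let $\pi$ agree with $\mu$ except that $\pi_s$ is uniform on $B$. After the
first step from $s$, the policy $\pi$ stays at $u$, where
$g^\pi(u)=\frac{\alpha}{2}$, and $\mu$ stays at $w$, where
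$g^\mu(w)=-\frac{\alpha}{2}+\frac{\alpha}{2n}$. By \eqref{eq:id},
\[
\Vsp^\pi(s)-\Vsp^\mu(s)
=\Big(1-\frac1{2n}\Big)\frac{\gamma\alpha}{1-\gamma}
-\frac{\alpha}{2}\|\pi_s-\mu_s\|^2.
\]
Finally, $\|\pi_s-\mu_s\|^2=1/|B|+1/|C|$. This equals $4/n$ for even $n$
and $4n/(n^2-1)$ for odd $n\ge3$, so it is at most $9/(2n)$.
\end{proof}

\end{document}
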